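# Directional replicability: when can the data choose the direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A claim that at least $r$ of $n$ independent studies have effects of the same sign is usually based on twice the smaller of two one-sided partial conjunction $p$-values. Djordjilović, Sofer and Dreyfuss showed that the Bonferroni test needs no doubling if $r>(n+1)/2$, but does need a correction for small $r$. We ask whether a condition on the data can replace their condition on $r$. It can, for all $n$ and $r$ and for both the Bonferroni and the Simes method: the direction may be chosen, with no correction, by any symmetric monotone rule that a single study cannot reverse. One such rule only requires that more than $(n+1)/2$ estimates, significant or not, have the claimed sign. Another gives a $p$-value that uniformly improves on the doubled one for every $r\ge2$, and allows adaptive filtering of many features in a single run at the full level.

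## 1. Introduction

A finding is more convincing when it appears with the same sign in several independent studies. Partial conjunction tests make this requirement formal; see Bogomolov and Heller (2023) for a review.

Let $T=(T_1,\ldots,T_n)$ consist of independent estimators $T_i\sim N(\theta_i,1)$, with one-sided $p$-values $p_i=1-\Phi(T_i)$ and $q_i=\Phi(T_i)$. Write $n^+$ and $n^-$ for the numbers of positive and of negative $\theta_i$. The hypotheses of interest are
$$
H^+_{r/n}:n^+<r,\qquad H^-_{r/n}:n^-<r,
$$
and their intersection $H_{r/n}$, the directional replicability null hypothesis. Throughout, $m=n-r+1$, and order statistics are arranged in non-decreasing order. We use the following $p$-values of Benjamini and Heller (2008).

**Definition 1.** For $u\in[0,1]^m$, let $C_{\rm Bon}(u)=mu_{(1)}$ and $C_{\rm Sim}(u)=\min_l mu_{(l)}/l$. With $C$ equal to either function, the partial conjunction $p$-values are
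$$
p^+_{r/n}=C(p_{(r)},\ldots,p_{(n)}),\qquad p^-_{r/n}=C(q_{(r)},\ldots,q_{(n)}).
$$

Their validity rests on $C_{\rm Sim}\le C_{\rm Bon}$ and the inequality of Simes (1986): if the $u_i$ are independent and $pr(u_i\le t)\le t$ for all $t$, then $pr\{C_{\rm Sim}(u)\le\alpha\}\le\alpha$.

The usual $p$-value for $H_{r/n}$ is $2\min\{p^+_{r/n},p^-_{r/n}\}$ (Owen, 2009; Wang et al., 2022; Jaljuli et al., 2023). Djordjilović et al. (2026) removed the factor of two for the Bonferroni method when $r>(n+1)/2$. For smaller $r$ they considered $r-1$ very large positive and $r-1$ very large negative effects, the rest being zero. There the uncorrected test has Type I error $1-(1-2\alpha/m)^{n-2r+2}$. Letting $\alpha\to0$ shows that for $r=2$ no constant factor below $2(n-2)/(n-1)$ is valid.

Their theorem asks for a majority of claimed effects, and their counterexample produces visibly conflicting studies. This suggests a question. Can the factor be omitted for every $r$, provided that the *observed* studies agree on a direction? We show that it can, under a general notion of agreement.

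Directions have been chosen from data before. Heller et al. (2015) let a primary study fix the direction for a follow-up study. Heller and Solari (2024) choose a direction for each study and double the selected $p$-values. They, and Guo and Romano (2015), obtain sharper procedures when negative claims are weakened to non-positive ones; here both claims remain strict.

The closest idea is that of Yu and Hoff (2018) and Hoff (2022), who use the other groups' data to divide $\alpha$ between the two tails for a given group. Applying it to each study and taking a union bound gives the multiplier $n$. Our main task is to keep the multiplier $n-r+1$, although the studies that can cause a false positive claim need not be those that can cause a false negative one.

## 2. Directional replicability when the direction is stable

Call two points of $\mathbb R^n$ *neighbours* if they differ in at most one coordinate.

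**Definition 2.** A *stable split* is a pair of Borel functions $w^+,w^-:\mathbb R^n\to[0,1]$ such that

1. both are invariant under permutations of the coordinates;
2. $w^+$ is non-decreasing and $w^-$ is non-increasing in each coordinate;
3. $w^+(x)+w^-(y)\le1$ whenever $x$ and $y$ are neighbours.

The values $w^\pm(T)$ are the shares of $\alpha$ given to the two directions. Doubling corresponds to $w^+=w^-=1/2$. For shares in $\{0,1\}$, the third condition says that altering one study cannot turn a choice of one direction into a choice of the other.

Stable splits are easy to construct. For any symmetric non-decreasing Borel function $g:\mathbb R^{n-1}\to[0,1]$, take
$$
w^+(x)=\min_j g(x_{-j}),\qquad w^-(x)=1-\max_j g(x_{-j}),
$$
where $x_{-j}$ omits the $j$th coordinate. For example, one may give the whole of $\alpha$ to the sign of $\sum_iT_i$, provided that this sign survives the removal of any one study.

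**Theorem 1.** *Let $(w^+,w^-)$ be a stable split and $\alpha\in(0,1)$. For each $r=1,\ldots,n$, reject $H^+_{r/n}$ if $p^+_{r/n}\le\alpha w^+(T)$, and reject $H^-_{r/n}$ if $p^-_{r/n}\le\alpha w^-(T)$. Then, for every $\theta\in\mathbb R^n$, the probability of rejecting at least one true hypothesis is at most $\alpha$.*

*More precisely, it is at most $\alpha\,pr(T\in G)$ for any Borel set $G$ that contains all neighbours of the points at which $w^++w^->0$.*

*Proof.* Let $A=\{j:\theta_j\le0\}$ and $B=\{i:\theta_i\ge0\}$. With $Z\sim N(0,1)$, define
$$
\lambda_j(s)=\frac{pr(T_j>s)}{pr(Z>s)}\quad(j\in A),\qquad 
\mu_i(s)=\frac{pr(T_i\le s)}{pr(Z\le s)}\quad(i\in B).
$$
We have $\lambda_j(s)=E\{\exp(\theta_jZ-\theta_j^2/2)\mid Z>s\}$, and a similar formula for $\mu_i$. Hence
$$
\lambda_j\text{ is non-increasing},\qquad \mu_i\text{ is non-decreasing},\qquad \lambda_j,\mu_i\le1. \tag{1}
$$

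*Step 1: reduction to two studies.* Let $a=|A|$, and let $u_{(1)}\le\cdots\le u_{(a)}$ be the ordered entries of $p_A=(p_j)_{j\in A}$. If $H^+_{r/n}$ is true, then $m\le a$, and for $l=1,\ldots,m$,
$$
p_{(r-1+l)}\ge u_{(a-m+l)},\qquad \frac ml\ge\frac a{a-m+l}. \tag{2}
$$
Thus $p^+_{r/n}\ge C_{\rm Sim}(p_A)$. A false claim in the positive direction, for any $r$, therefore implies $C_{\rm Sim}(p_A)\le\alpha w^+(T)$.

Let $R$ be the largest $l$ with $u_{(l)}\le l\alpha w^+(T)/a$, and set $R=1$ if there is none. When $C_{\rm Sim}(p_A)\le\alpha w^+(T)$, at least $R$ indices $j\in A$ satisfy $p_j\le R\alpha w^+(T)/a$. So the probability of a false positive claim is at most
$$
\frac\alpha a\sum_{j\in A}e_j^+\le\alpha\max_{j\in A}e_j^+,\qquad
e_j^+=\frac a\alpha\,E\left[\frac{1\{p_j\le R\alpha w^+(T)/a\}}{R}\right].
$$
Define $e_i^-$ for $i\in B$ in the same way from $q_B$ and $w^-$. If $A$ and $B$ are both non-empty, it suffices to show that
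$$
e_j^++e_i^-\le pr(T\in G)\qquad\text{for all } j\in A,\ i\in B. \tag{3}
$$

*Step 2: one study.* This step adapts a standard argument for step-up procedures (Blanchard and Roquain, 2008). Fix $T_{-j}$ and regard $w^+$ and $R$ as functions of the value $y$ of $T_j$. Both are non-decreasing, so
$$
D=\{y:1-\Phi(y)\le R(y)\alpha w^+(y)/a\}
$$
is empty or an upper half-line. For $y\in D$,
$$
E\left[\frac{1\{T_j>y\}}{R(T_j)}\,\Big|\,T_{-j}\right]
\le\frac{\lambda_j(y)\{1-\Phi(y)\}}{R(y)}\le\frac\alpha a\,\lambda_j(y)w^+(y).
$$
Let $y$ decrease to $\inf D$ and integrate over $T_{-j}$. Together with the same argument in the other direction, this gives
$$
e_j^+\le E\Big\{\sup_y\lambda_j(y)w^+(y,T_{-j})\Big\},\qquad
e_i^-\le E\Big\{\sup_x\mu_i(x)w^-(x,T_{-i})\Big\}. \tag{4}
$$
Each supremum is at most one and vanishes unless $T\in G$. This proves the theorem when $A$ or $B$ is empty. If $i=j$, stability and (1) show that the two suprema add up to at most one, which proves (3) in that case.

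*Step 3: two different studies.* Let $i\ne j$, and write $X=T_i$ and $Y=T_j$. Condition on the other $n-2$ estimators and suppress them from the notation.

Put $h^\pm(s)=\sup_y w^\pm(s,y)$. Then $h^+$ is non-decreasing and $h^-$ is non-increasing. Stability gives $h^++h^-\le1$, and symmetry gives
$$
w^\pm(x,y)\le\min\{h^\pm(x),h^\pm(y)\}. \tag{5}
$$
For $v\in(0,1)$, the sets
$$
U_v=\{s:h^+(s)>v\},\qquad L_v=\{s:h^-(s)>1-v\}
$$
are disjoint upper and lower half-lines, possibly empty or equal to $\mathbb R$. Let $I_v$ be the complement of their union. Define
$$
\lambda^v=\frac{pr(Y\in U_v)}{pr(Z\in U_v)},\qquad \mu^v=\frac{pr(X\in L_v)}{pr(Z\in L_v)},
$$
with $0/0=0$. By (1), $\lambda_j\le\lambda^v\le1$ on $U_v$ and $\mu_i\le\mu^v\le1$ on $L_v$. By (5), for every $y$,
$$
\lambda_j(y)w^+(X,y)\le\int_0^1\lambda_j(y)\,1\{X\in U_v,\ y\in U_v\}\,dv\le\int_0^1\lambda^v\,1\{X\in U_v\}\,dv.
$$
Likewise, $\mu_i(x)w^-(x,Y)\le\int_0^1\mu^v\,1\{Y\in L_v\}\,dv$ for every $x$.

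If $X\notin I_v$ or $Y\notin I_v$, then $T$ has a neighbour at which $w^++w^->0$, so $T\in G$. By (4), inequality (3) will therefore follow once we show, for each $v$, that
$$
\lambda\,pr(X\in U)+\mu\,pr(Y\in L)\le1-pr(X\in I)\,pr(Y\in I), \tag{6}
$$
where the index $v$ has been dropped.

Let $\pi_L,\pi_I,\pi_U$ be the standard normal probabilities of the three sets, and put $\xi=pr(X\in I)$ and $\eta=pr(Y\in I)$. We have $pr(X\in L)=\mu\pi_L$ and, by (1), $pr(X\in L\cup I)\ge\mu(\pi_L+\pi_I)$. Hence $\xi\ge\mu\pi_I$. In the same way, $\eta\ge\lambda\pi_I$.

Since $pr(X\in U)=1-\xi-\mu\pi_L$ and $pr(Y\in L)=1-\eta-\lambda\pi_U$, the right side of (6) minus the left side is
$$
\Delta(\xi,\eta)=1-\xi\eta-\lambda(1-\xi)-\mu(1-\eta)+\lambda\mu(1-\pi_I).
$$
This is affine in each argument, so its minimum over $[\mu\pi_I,1]\times[\lambda\pi_I,1]$ is attained at a corner. The corners are covered by
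$$
\begin{aligned}
\Delta(1,\eta)&=(1-\mu)(1-\eta)+\lambda\mu(1-\pi_I),\\
\Delta(\xi,1)&=(1-\lambda)(1-\xi)+\lambda\mu(1-\pi_I),\\
\Delta(\mu\pi_I,\lambda\pi_I)&=(1-\lambda)(1-\mu)+\lambda\mu\pi_I(1-\pi_I).
\end{aligned}
$$
All three are non-negative, which proves (6) and the theorem. $\square$

**Remark 1.** Theorem 1 holds for every $\theta$, so it covers claims with the wrong sign (Type III errors) as well as Type I errors.

**Remark 2.** Apart from independence and continuity, the proof uses only (1). This is the uniform validity condition of Zhao et al. (2019). Setting $T_i=\Phi^{-1}(1-p_i)$, the theorem applies to exact one-sided tests in any continuous families with monotone likelihood ratio, such as $t$-tests with different degrees of freedom.

## 3. Directional replicability when most signs agree

Let $N^+$ and $N^-$ be the numbers of positive and of negative estimates $T_i$. The threshold $(n+1)/2$ of Djordjilović et al. (2026) can be applied to these counts instead of $r$.

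**Theorem 2.** *For every $1\le r\le n$, a valid $p$-value for $H_{r/n}$ is*
$$
p^{\rm maj}_{r/n}=\begin{cases}p^+_{r/n}&\text{if } N^+>(n+1)/2,\\ p^-_{r/n}&\text{if } N^->(n+1)/2,\\ 1&\text{otherwise.}\end{cases}
$$

*Proof.* Neighbours $x$ and $y$ satisfy $N^+(x)+N^-(y)\le n+1$. Hence $w^\pm=1\{N^\pm>(n+1)/2\}$ is a stable split, and Theorem 1 applies. $\square$

If $p^+_{r/n}<1/2$, then $p_{(r)}<1/2$ and so $N^+\ge r$. When $r>(n+1)/2$, the majority condition is therefore automatic at levels $\alpha<1/2$, the range considered by Djordjilović et al. (2026). Their theorem is thus a special case of Theorem 2.

**Remark 3.** For $r=2$ and every $n\ge4$, lowering the required number of signs by one makes the test invalid; see Proposition 1 in the Supplementary material.

## 4. Directional replicability when the strongest studies agree

The majority rule can lose rejections that the doubled test would make. We now give a rule that loses none. For $r\ge2$, let
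$$
f^+_{r/n}=C(p_{(r-1)},\ldots,p_{(n-1)}),\qquad f^-_{r/n}=C(q_{(r-1)},\ldots,q_{(n-1)}).
$$
These measure the evidence for $r-1$ effects in each direction. For the Bonferroni method they are the filtering statistics of Wang et al. (2022). Define
$$
\tilde p^+_{r/n}=\begin{cases}p^+_{r/n}&\text{if } p^+_{r/n}<f^-_{r/n},\\ 2p^+_{r/n}&\text{otherwise,}\end{cases}
$$
and define $\tilde p^-_{r/n}$ by exchanging the signs. A $p$-value is doubled only when the evidence for $r-1$ opposite effects is at least as strong as the evidence for the claim.

**Theorem 3.** *For every $2\le r\le n$, $\min\{\tilde p^+_{r/n},\tilde p^-_{r/n}\}$ is a valid $p$-value for $H_{r/n}$. Moreover, let $\alpha\in(0,1)$ and reject $H^\pm_{r/n}$ when $\tilde p^\pm_{r/n}\le\alpha$. Then, for every $\theta$,*
$$
pr(\text{a true hypothesis is rejected})\le\alpha\,pr\big(\min\{f^+_{r/n},f^-_{r/n}\}\le\alpha\big). \tag{7}
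$$

*Proof.* Drop the subscript $r/n$. Let $\psi(s,t)$ equal $1$, $1/2$ or $0$ according as $\max(s,\alpha/2)$ is smaller than, equal to or larger than $\max(t,\alpha/2)$. Then $\psi$ is non-increasing in $s$ and non-decreasing in $t$, and $\psi(s,t)+\psi(t,s)=1$. Put
$$
w^+=\psi(p^+,f^-)\,1\{p^+\le\alpha\},\qquad w^-=\psi(p^-,f^+)\,1\{p^-\le\alpha\}. \tag{8}
$$
These functions of the data satisfy the first two conditions of Definition 2.

Let $x$ and $y$ be neighbours. The $l$th smallest $p$-value at one of them is at least the $(l-1)$th smallest at the other. Hence $p^+(x)\ge f^+(y)$ and $p^-(y)\ge f^-(x)$, and
$$
w^-(y)\le\psi\{p^-(y),f^+(y)\}\le\psi\{f^-(x),p^+(x)\}\le1-w^+(x).
$$
So the split is stable. The same two inequalities show that Theorem 1 applies with $G=\{\min(f^+,f^-)\le\alpha\}$.

It remains to check that $\tilde p^+\le\alpha$ implies $p^+\le\alpha w^+$; the other direction is symmetric. If $p^+\le\alpha/2$, then $w^+\ge1/2$. Otherwise $\alpha/2<p^+\le\alpha$ and $p^+<f^-$, so $w^+=1$. $\square$

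For the Bonferroni method the condition for not doubling is $p_{(r)}<q_{(r-1)}$. When $r=2$, the rule is therefore: **omit the factor of two whenever the two most significant studies agree in sign.** For example, let $n=10$, let the two largest estimates be $4.0$ and $2.7$, and let all others exceed $-2.7$. The doubled $p$-value is $0.062$, and the new one is $0.031$.

The gain in power is close to that from knowing the direction in advance. Let $\beta(\gamma)=pr(p^+_{r/n}\le\gamma)$. If $n^-\le r-2$ and $\alpha<1/2$, Proposition 2 in the Supplementary material shows that
$$
pr(\tilde p^+_{r/n}\le\alpha)\ \ge\ \beta(\alpha/2)+\frac{1-2\alpha}{1-\alpha}\,\{\beta(\alpha)-\beta(\alpha/2)\}. \tag{9}
$$
At $\alpha=0.05$, at least 94% of the power lost by doubling is recovered, for any $n$ and any effect sizes. In the counterexample of Djordjilović et al. (2026), on the other hand, $f^\pm_{r/n}$ tend to zero and the rule doubles.

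**Remark 4.** For the Bonferroni method, this rule is what the adaptive filtering procedure of Wang et al. (2022) would give if the two directions were entered as two features. The guarantees for that procedure, and for its refinements by Tran (2026), assume independent features. They do not apply here, since $q_i=1-p_i$.

## 5. Data adaptive choice of $r$

Theorem 1 holds simultaneously over $r$. Fix a stable split, and let $\hat n^\pm$ be the largest $r$ with $p^\pm_{r/n}\le\alpha w^\pm(T)$, or zero if there is none. Then
$$
pr(n^+\ge\hat n^+\text{ and }n^-\ge\hat n^-)\ge1-\alpha.
$$

With the majority split and $\alpha<1/2$, the larger of the two bounds is never below the sequential bound of Djordjilović et al. (2026). Their bound is either zero or above $(n+1)/2$, whereas ours can take any value from $0$ to $n$.

Alternatively, use the Simes method and the split (8) with $r=2$. By the second inequality in (2), Simes $p$-values are non-decreasing in $r$. Hence $p^+_{r/n}\le\alpha/2$ for some $r\ge2$ implies $w^+\ge1/2$, and likewise in the other direction. Every bound of at least two that these $p$-values give under the usual allocation of $\alpha/2$ per direction (Jaljuli et al., 2023) is therefore kept or increased. When $p^+_{2/n}\le\alpha<f^-_{2/n}$, the bound $\hat n^+$ is the one-sided bound at the full level $\alpha$.

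## 6. Directional replicability when there are many features

Suppose that $M$ independent features are each examined in $n$ studies, and fix $r\ge2$. Directional claims are currently obtained by running adaptive filtering twice at level $\alpha/2$. Djordjilović et al. (2026) ask whether this division is needed. Inequality (7) permits a single run at level $\alpha$.

For feature $k$, write $\tilde p_k^\pm$ and $f_k^\pm$ for the statistics of Section 4, and let $F_k=\min(f_k^+,f_k^-)$. Define
$$
\hat\gamma=\sup\Big\{\gamma\in[0,\alpha]:\ \gamma\sum_{k=1}^M1\{F_k<\gamma\}\le\alpha\Big\}.
$$

**Theorem 4.** *Claim at least $r$ positive effects for feature $k$ if $\tilde p_k^+<\hat\gamma$, and at least $r$ negative effects if $\tilde p_k^-<\hat\gamma$. The expected number of features with a false claim is at most $\alpha$, and hence so is the familywise error rate.*

*Proof.* Given (7), we follow the argument of Wang et al. (2022). The left side of the constraint is non-decreasing and left-continuous in $\gamma$, so $\hat\gamma$ satisfies the constraint.

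Let $\gamma_k$ be the threshold obtained when $F_k$ is replaced by zero. It is independent of feature $k$, and $0<\gamma_k\le\hat\gamma$. If $F_k<\hat\gamma$, then $\hat\gamma$ also satisfies the modified constraint, so $\gamma_k=\hat\gamma$.

Since $F_k\le\tilde p_k^\pm$, a claim for feature $k$ implies that the corresponding $\tilde p_k^\pm$ is below $\gamma_k$. Condition on $\gamma_k$ and apply (7) at levels increasing to $\gamma_k$. The probability of a false claim for feature $k$ is then at most
$$
E\big[\gamma_k1\{F_k<\gamma_k\}\big]=E\big[\hat\gamma\,1\{F_k<\hat\gamma\}\big].
$$
The sum over $k$ is at most $\alpha$. $\square$

Consider the one-sided procedure for the positive direction at level $\alpha$. If no $f_k^-$ lies below its threshold, the procedure of Theorem 4 makes exactly the same claims, although no direction was specified. It does not always contain the claims of two separate runs at level $\alpha/2$, since those can use different thresholds in the two directions.

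## 7. Discussion

The individual studies behind a claim can be identified at no further cost. The proof of Theorem 1 bounds the probability that $C_{\rm Sim}(p_A)\le\alpha w^+(T)$ or $C_{\rm Sim}(q_B)\le\alpha w^-(T)$. Outside this event, closed testing with Simes local tests (Hommel, 1988) makes no false sign claim when applied to the $p_i$ at level $\alpha w^+(T)$ and to the $q_i$ at level $\alpha w^-(T)$.

Theorem 1 does not extend to all combining functions. With Fisher's method, fixed $r$ and large $n$, the majority rule at nominal level $0.05$ has Type I error above $0.094$ (Proposition 3 in the Supplementary material). Fisher's statistic accumulates the same small fluctuations that decide the majority. We do not know exactly which combining functions are valid under every stable split.

Finally, the split must be specified before the data are seen. In particular, our results do not justify reporting the smaller of the $p$-values in Theorems 2 and 3. Nor do they cover dependent studies.

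## References

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics*, 64(4):1215–1222.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2:963–992.

Bogomolov, M. and Heller, R. (2023). Replicability across multiple studies. *Statistical Science*, 38(4):602–620.

Djordjilović, V., Sofer, T., and Dreyfuss, J. M. (2026). Directional replicability: when can the factor of two be omitted. *Statistics and Probability Letters*, 233:110662. Results are cited as in arXiv:2510.11273.

Guo, W. and Romano, J. P. (2015). On stepwise control of directional errors under independence and some dependence. *Journal of Statistical Planning and Inference*, 163:21–33.

Heller, R., Bogomolov, M., Benjamini, Y., and Sofer, T. (2015). Testing for replicability in a follow-up study when the primary study hypotheses are two-sided. arXiv:1503.02278.

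Heller, R. and Solari, A. (2024). Simultaneous directional inference. *Journal of the Royal Statistical Society Series B*, 86(3):650–670.

Hoff, P. D. (2022). Smaller $p$-values via indirect information. *Journal of the American Statistical Association*, 117(539):1254–1269.

Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. *Biometrika*, 75(2):383–386.

Jaljuli, I., Benjamini, Y., Shenhav, L., Panagiotou, O. A., and Heller, R. (2023). Quantifying replicability and consistency in systematic reviews. *Statistics in Biopharmaceutical Research*, 15(2):372–385.

Owen, A. B. (2009). Karl Pearson's meta-analysis revisited. *The Annals of Statistics*, 37(6B):3867–3892.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73(3):751–754.

Tran, N. (2026). Uniformly improved adaptive filtering procedures for replicability testing with FWER control. arXiv:2610.29266.

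Wang, J., Gui, L., Su, W. J., Sabatti, C., and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. *The Annals of Statistics*, 50(4):1890–1909.

Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika*, 105(2):319–335.

Zhao, Q., Small, D. S., and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *Journal of the American Statistical Association*, 114(527):1291–1304.

## Appendix A. Supplementary material

**Proposition 1.** *Let $n\ge4$ and $k=\lceil n/2\rceil$. Reject $H_{2/n}$ if $p^+_{2/n}\le\alpha$ and $N^+\ge k$, or if $p^-_{2/n}\le\alpha$ and $N^-\ge k$. For all sufficiently small $\alpha$, the size of this test exceeds $\alpha$.*

*Proof.* It suffices to treat the Bonferroni method. Put $\tau=\alpha/(n-1)$ and $t=\Phi^{-1}(1-\tau)$. Take $\theta=(s,-s,0,\ldots,0)$ and let $s\to\infty$, so that $T_1\ge t$ and $T_2\le-t$ with probability tending to one.

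The test then rejects if exactly one of $T_3,\ldots,T_n$ has absolute value at least $t$ and at least $k-2$ of the other $n-3$ share its sign. With $W\sim{\rm Bin}(n-3,1/2)$, the size is therefore at least
$$
2(n-2)\tau(1-2\tau)^{n-3}pr(W\ge k-2).
$$
By symmetry, $2\,pr(W\ge k-2)=1+\delta$, where $\delta=pr(k-2\le W\le n-1-k)$. This range consists of the modes of $W$, which takes $n-2$ values. For $n=4$ we have $\delta=1$, and for $n\ge5$ the distribution of $W$ is not uniform. In both cases $\delta>1/(n-2)$. As $\alpha\to0$, the lower bound divided by $\alpha$ tends to $(1+\delta)(n-2)/(n-1)>1$. $\square$

**Proposition 2.** *Let $2\le r\le n$, $n^-\le r-2$ and $\alpha\in(0,1/2)$. Then (9) holds.*

*Proof.* Condition on the set $D=\{i:p_i\le\alpha\}$ and on the values $(p_i)_{i\in D}$. These determine whether the event $\mathcal E=\{\alpha/2<p^+_{r/n}\le\alpha\}$ occurs. On $\mathcal E$ we have $|D|\ge r$, and $\tilde p^+_{r/n}>\alpha$ is possible only if $f^-_{r/n}\le\alpha$. For either method, the latter requires $q_{(r-2+l)}\le l\alpha/m$ for some $l\in\{1,\ldots,m\}$.

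Studies in $D$ have $q_i\ge1-\alpha>\alpha$, and at most $r-2$ studies have negative effects. So at least $l$ members of $J=\{i\notin D:\theta_i\ge0\}$ must have $q_i\le l\alpha/m$, where $|J|\le m$.

Conditionally, the variables $u_i=q_i/(1-\alpha)$, $i\in J$, are independent, and (1) gives $pr(u_i\le t\mid q_i<1-\alpha)\le t$. By the Simes inequality,
$$
pr(\mathcal E,\ \tilde p^+_{r/n}>\alpha)\le\frac\alpha{1-\alpha}\,pr(\mathcal E).
$$
Since $pr(\mathcal E)=\beta(\alpha)-\beta(\alpha/2)$, and $p^+_{r/n}\le\alpha/2$ implies $\tilde p^+_{r/n}\le\alpha$, inequality (9) follows. $\square$

**Proposition 3.** *Define $p^{\rm maj}_{r/n}$ using Fisher's method, in which $p^+_{r/n}$ is the upper $\chi^2_{2m}$ tail probability at $-2\sum_{l=r}^n\log p_{(l)}$, and similarly for $p^-_{r/n}$. Let $\theta=0$, let $r$ be fixed, and put $z=\Phi^{-1}(1-\alpha)$ and $\rho=\log2$. Then*
$$
\lim_{n\to\infty}pr(p^{\rm maj}_{r/n}\le\alpha)\ge2\alpha\,\Phi\left\{\frac{\rho z}{(1-\rho^2)^{1/2}}\right\}.
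$$
*For $\alpha=0.05$, the right side exceeds $0.094$.*

*Proof.* The variables $V_i=-\log p_i$ are independent standard exponentials, and $T_i>0$ if and only if $V_i>\log2$. Thus $V_i$ and ${\rm sign}(T_i)$ have unit variances and covariance
$$
2E\big[V_i\,1\{V_i>\log2\}\big]-1=\rho.
$$
Removing the $r-1$ largest $V_i$ changes their sum by $O_p(\log n)$. The critical value for the remaining sum is $n+zn^{1/2}+o(n^{1/2})$.

Rejections in the two directions are disjoint and equally likely. By the central limit theorem, their total probability tends to $2\,pr(Z_1\ge z,\ Z_2>0)$, where $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho$. On $\{Z_1\ge z\}$ we have $pr(Z_2>0\mid Z_1)\ge\Phi\{\rho z/(1-\rho^2)^{1/2}\}$, which gives the bound. For $\alpha=0.05$, the argument of $\Phi$ exceeds $1.58$, and $\Phi(1.58)>0.94$. $\square$
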